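\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\term}[1]{\textit{\textbf{#1}}}
\newcommand{\type}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Near}{\type{Near}}
\newcommand{\Hub}{\type{Hub}}
\newcommand{\Mid}{\type{Mid}}
\newcommand{\Path}{\type{Path}}
\newcommand{\Far}{\type{Far}}
\newcommand{\Old}{\type{Old}}
\newcommand{\New}{\type{New}}
\newcommand{\tin}{\theta_{\mathrm{in}}}
\newcommand{\tout}{\theta_{\mathrm{out}}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Three Rules for the Causal Models of Growing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

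\begin{document}
\maketitle

\begin{abstract}
Symmetry leaves few ways for the edges of a growing network to cause one another.
Bravo-Hermsdorff, Gunderson, and Sadeghi found that 96 causal structures with finite ancestral sets survive the deletion of a node, and computed that 21 of them also survive its marginalization.
We prove this classification with no composition table and no search.
Five of the seven types of causal arrows form a chain, and invariance amounts to three rules for moving along it.
The 21 structures can be read off from the rules.
We also derive the three sparsity regimes of their preferential attachment model from one exact recursion, and prove its power laws as limit theorems.
\end{abstract}

\section{Causality and Intervals}

A network is seldom seen in full, so an account of what causes its edges should not hinge on which nodes were recorded.
\citet{bgs} made this demand precise for networks whose nodes arrive in order.
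Their main result is a classification: 96 causal structures are unchanged by deleting a node, and 21 of these are also unchanged by marginalizing one.

They reach the number 21 by computation.
The seven types of causal arrows are composed in pairs, and each of the 96 sets of types is composed with itself until it stops growing.
They implemented this with matrices and remark that it can also be done by hand; the 49 compositions and the 96 runs are not displayed.
We know of no other derivation.

A pair of nodes is also an interval of time, and the relative positions of intervals are well studied.
The seven arrow types are among the thirteen relations of \citet{allen}, who tabulated their compositions.
\citet{ligozat} ordered such relations by the zones in which the endpoints fall, and \citet{zapata} described the orders on intervals that extend an order on points.
Quoting Allen's table would supply the 49 compositions, but the closed sets would still have to be found.

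We borrow only Ligozat's idea of numbering the zones.
Our observation is that the outcome of a composition need not be computed: it is enough to know \emph{in which direction} the zone moves.
This gives three rules.
Short paths on seven nodes show that they are necessary, and monotonicity shows that they are sufficient.

\paragraph{Outline.}
Section~\ref{sec:class} contains the entire proof of the classification, and uses no outside result.
Section~\ref{sec:dapa}, which is independent of it, treats the example model of \citet{bgs}, with proofs in Appendix~\ref{app:dapa}.
Section~\ref{sec:disc} compares the arguments.
The four theorems are numbered as in their paper.

\section{The Classification}
\label{sec:class}

\subsection{Dyads and Meta-DAGs}

We use the definitions of \citet{bgs}.
The \term{nodes} are $1,2,3,\dots$, and a \term{dyad} $(ab)$ is a pair of nodes $a<b$.
A \term{meta-DAG} is a set of arrows between dyads with no directed cycle.
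It has \term{finite ancestral sets} if every dyad has finitely many ancestors.

To \term{delete} a node $v$, remove the dyads containing $v$, together with their arrows, and lower each label above $v$ by one.
To \term{marginalize} $v$, first add an arrow from the start to the end of every directed path whose interior dyads all contain $v$, and then delete $v$.
(As in their classification, only directed arrows are recorded.)
A meta-DAG is \term{invariant} to an operation if, for every $v$, the operation returns the same set of arrows.

The \term{shortcut} of a directed path is the arrow from its start to its end.
A meta-DAG is \term{transitively closed} if it contains the shortcut of every path of length two, and hence of every path.

\subsection{Five Arrows in a Row, and Two More}

The \term{type} of an arrow $(ab)\to(cd)$ is the pattern of equalities and inequalities among $a,b,c,d$.
Only arrows with $b\le d$ will be needed.

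If $b=d$, the type is $\Old$ when $a<c$, and $\New$ when $a>c$.
If $b<d$, all that remains to be specified is where $c$ lies relative to $a$ and $b$.
We identify the type with this \term{zone},
\begin{equation}
z_{ab}(c)=3+\sgn(c-a)+\sgn(c-b)\ \in\ \{1,2,3,4,5\},
\end{equation}
as in Table~\ref{tab:types}.
The zone is \emph{nondecreasing in $c$} and \emph{nonincreasing in $a$}.

\begin{table}[ht]
\centering
\begin{tabular}{cllll}
\toprule
Zone & Type & \multicolumn{2}{l}{Pattern of $(ab)\to(cd)$} & Allen's relation\\
\midrule
1 & \Near & $b<d$ & $c<a$   & during\\
2 & \Hub  & $b<d$ & $c=a$   & starts\\
3 & \Mid  & $b<d$ & $a<c<b$ & overlaps\\
4 & \Path & $b<d$ & $c=b$   & meets\\
5 & \Far  & $b<d$ & $c>b$   & before\\
\midrule
  & \New  & $b=d$ & $c<a$   & finishes\\
  & \Old  & $b=d$ & $a<c<b$ & finished by\\
\bottomrule
\end{tabular}
\caption{\textbf{The seven arrow types, ordered by zone.}}
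\label{tab:types}
\end{table}

\subsection{Deleting a Node}

This step follows the argument of \citet{bgs}, and we include it for completeness.
Take an ordered pair of dyads, and delete nodes that belong to neither until their labels form an initial segment $1,\dots,k$.
The result depends only on the type of the pair.
In a deletion-invariant meta-DAG, no step changes whether the pair is an arrow, so the meta-DAG is a union of types.
Conversely, every union of types is invariant, because relabeling preserves order.

A type with $b>d$ gives some dyad infinitely many parents, since $b$ can be increased at will.
If all arrows have $b\le d$, the ancestors of $(cd)$ use only the nodes up to $d$, so there are finitely many.
In that case the larger node is constant around any cycle, which can therefore use only $\Old$ and $\New$.
Either of these alone moves the smaller node in one direction, while together they give $(13)\to(23)\to(13)$.
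This proves the following.

\begin{theorem}[\term{The 96 meta-DAGs}]
\label{thm:96}
The deletion-invariant meta-DAGs with finite ancestral sets correspond to the sets $S$ of types from Table~\ref{tab:types} that omit at least one of $\Old$ and $\New$.
There are $2^5\cdot3=96$ of them.
\end{theorem}

\subsection{Marginalizing a Node}

The \term{interventional structure} of a meta-DAG records which dyads can be reached from which.
It is itself a transitively closed meta-DAG with the same ancestors.
Classifying the invariant interventional structures therefore means finding the transitively closed meta-DAGs among the 96.

\begin{theorem}[\term{The 21 meta-DAGs}]
\label{thm:21}
Let $S$ be one of the 96 sets, and let $T=S\cap\{1,\dots,5\}$.
Its meta-DAG is transitively closed if and only if it is invariant to marginalization, and this happens if and only if three rules hold:
\begin{center}
\begin{tabular}{ll}
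(Down) & If $S$ contains $\Near$ or $\New$, then $T$ is closed downward in $\{1,\dots,5\}$.\\
(Up)   & If $S$ contains $\Mid$ or $\Old$, then $T$ is closed upward in $\{1,\dots,5\}$.\\
(Jump) & If $S$ contains $\Path$, then it contains $\Far$.
\end{tabular}
\end{center}
Exactly 21 sets obey the rules.
Ordered by inclusion, they form the poset in Appendix~\ref{app:poset}.
\end{theorem}

\subsubsection{Transitivity Forces the Rules}

The path $(12)\to(23)\to(34)$ forces (Jump).
For the other two rules, note that $z_{24}(c)=c$ for $c=1,\dots,5$.
Given $c\in T$ and another $e\in\{1,\dots,5\}$, consider
\begin{equation}
\label{eq:witness}
(24)\to(c\,6)\to(ef),\qquad f=6\text{ or }7 .
\end{equation}
The first arrow has type $c$, and the shortcut has type $e$.
The two choices of $f$ make the second arrow $\New$ or $\Near$ when $e<c$, and $\Old$ or $\Mid$ when $e>c$.
This gives (Down) and (Up).

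\subsubsection{The Rules Force Transitivity}

Assume the rules, and take a path $(ab)\to(cd)\to(ef)$, so that $b\le d\le f$.

Suppose first that $b<d$.
Then $z_{ab}(c)\in T$, and the shortcut has type $z_{ab}(e)$.
There is nothing to prove if $e=c$. Otherwise:
\begin{itemize}
\item If $e<c$, the second arrow is $\Near$ or $\New$, and $z_{ab}(e)\le z_{ab}(c)$. Apply (Down).
\item If $c<e<d$, the second arrow is $\Mid$ or $\Old$, and $z_{ab}(e)\ge z_{ab}(c)$. Apply (Up).
\item If $e\ge d$, the second arrow is $\Path$ or $\Far$, and the shortcut is $\Far$. Apply (Jump).
\end{itemize}

Suppose next that $b=d<f$.
Then $z_{cb}(e)\in T$, and the shortcut again has type $z_{ab}(e)$.
This is at least $z_{cb}(e)$ if the first arrow is $\Old$, and at most $z_{cb}(e)$ if it is $\New$.
Apply (Up) or (Down), respectively.

Finally, if $b=d=f$, the arrows are both $\Old$ or both $\New$, and so is the shortcut.

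\subsubsection{Counting to 21}

We write the sets $T$ as strings of digits.
\begin{itemize}
\item With $\Old$, the rules say that $T$ is closed upward: $\emptyset$, $5$, $45$, $345$, $2345$, $12345$.
\item With $\New$, they say that $T$ is closed downward, and is everything if it contains $3$: $\emptyset$, $1$, $12$, $12345$.
\item With neither, a set containing $3$ is closed upward: $345$, $2345$, $12345$.
A set containing $1$ but not $3$ is closed downward: $1$, $12$.
A set containing neither $1$ nor $3$ is subject only to (Jump): $\emptyset$, $5$, $45$, each with or without $2$.
\end{itemize}
The total is $6+4+(3+2+6)=21$.

\subsubsection{One Hidden Node Is Enough}

It remains to match transitivity with marginalization.
In a transitively closed meta-DAG, marginalizing adds no arrows, so it is the same as deleting.

Conversely, suppose the meta-DAG is invariant to marginalization.
Relabeling preserves types, so the rules follow if each required shortcut can be produced by marginalizing a single node.
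For (Jump), marginalize node $3$ in $(12)\to(23)\to(34)\to(45)$.
In \eqref{eq:witness} we may now assume $c\ne4$: if $4\in T$ then $5\in T$, which settles $e=5$ and lets us use $c=5$ for $e<4$.
If $f=7$, marginalize node $6$.
If $f=6$ and $c$ is odd, marginalize node $c$.
If $f=6$ and $c=2$, then $\Hub\in S$, so extend the path by $(e\,6)\to(e\,7)$ and marginalize node $6$.
Each case yields an arrow of type $e$.
This completes the proof of Theorem~\ref{thm:21}. \qed

\section{Streamlining the Example Model}
\label{sec:dapa}

\subsection{Attachment by Independent Edges}

\citet{bgs} illustrate the arrows $\Hub$ and $\Path$ with their Distributed Affine Preferential Attachment (DAPA) model.
Let $\F_n$ be generated by the network on the first $n$ nodes.
In that network, let $\dout_i$ and $\din_i(n)$ count the older and the younger neighbors of node $i$.
Given $\F_n$, node $n+1$ joins each $i\le n$ independently with probability
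\begin{equation}
\frac{w_i(n)}{n+\kappa},\qquad
w_i(n)=\alpha+\tin\din_i(n)+\tout\dout_i,\qquad
\kappa=\alpha+\beta-1 .
\end{equation}
We take $\alpha>0$, $\beta\ge0$, and $\tin,\tout\in[0,1]$, so that these are probabilities.
We write $\theta=\tin+\tout$ and $\rho=\theta-1$.

For $\tout=\kappa=0$, this is the affine case of the model of \citet{dm}.
Our treatment of $\theta<1$ adapts theirs, which uses a martingale for the edge count, a Poisson limit for the out-degree, and a recursion for the degree frequencies.
A transition from bounded to growing average degree also occurs in copying models \citep{bhat}.

\subsection{One Recursion for Three Regimes}

Let $E_n$ be the number of edges among the first $n$ nodes.
The original analysis makes a separate ansatz for its mean in each regime.
We follow instead the expected out-degree of the next node,
\begin{equation}
\label{eq:mu}
\mu_n=\E[E_{n+1}-E_n\mid\F_n]=\frac{\alpha n+\theta E_n}{n+\kappa},
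\end{equation}
whose mean satisfies a recursion that can be solved exactly.

\begin{theorem}[\term{Growth of the average degree}]
\label{thm:avg}
Both in expectation and almost surely,
\[
\frac{2E_n}{n}=
\begin{cases}
2\alpha/(1-\theta)+o(1), & 0<\theta<1,\\
2\alpha\log n+C+o(1), & \theta=1,\\
(C+o(1))\,n^{\theta-1},\ \text{with } C>0, & 1<\theta<2.
\end{cases}
\]
Here $C$ is a constant in the first reading, and a finite random variable in the second.
\end{theorem}

\subsection{And Two Power Laws}

Let $D_n$ be the degree of a uniformly chosen node in the network on $n$ nodes.
The original exponents were obtained by differentiating the expected degree with respect to arrival time.
To state them as limit theorems, we must rescale when $\theta\ge1$, because typical degrees then diverge.
We divide by $\mu_n$, which is asymptotically $\theta/2$ times the average degree.

\begin{theorem}[\term{Tails of the degree distribution}]
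\label{thm:tail}
\leavevmode
\begin{itemize}
\item[(a)] If $\theta<1$ and $\tin>0$, then $D_n$ has a limiting law with $p(d)\sim Cd^{-\gamma}$, where $C>0$ and $\gamma=(1+\tin)/\tin$.
\item[(b)] If $\theta\ge1$ and $0<\tout<1$, then $D_n/\mu_n$ has a limiting law. For large $x$ it has a density asymptotic to $Cx^{-\gamma}$, where $C>0$ and $\gamma=(2-\tout)/(1-\tout)$.
\end{itemize}
\end{theorem}

The two exponents agree when $\theta=1$.
The hypotheses leave out the parameters at which the relevant exponent is undefined, and one further point, $(\tin,\tout)=(1,0)$.
At that point we prove the predicted exponent $2$ for the in-degree only.

\section{Discussion}
\label{sec:disc}

The three rules replace both the composition table and the closure computation.
They also give the partition of the 96 meta-DAGs into 21 classes: the class of $S$ is its least superset that obeys them.
This superset is again one of the 96, since no rule adds $\Old$ or $\New$.
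For instance, $\{\Hub,\Old\}$ gains $\Mid$, $\Path$, and $\Far$ by (Up), while $\{\Hub,\New\}$ gains only $\Near$ by (Down).

For the DAPA model, the calculation in Appendix~\ref{app:mean} replaces the three ansatzes and their error terms.
The almost sure statement and the proof of Theorem~\ref{thm:tail} add rigor, and we do not claim that they are shorter than the original calculations.

\appendix

\section{The Poset of the 21 Meta-DAGs}
\label{app:poset}

The types are nonempty and disjoint, so inclusion of meta-DAGs is inclusion of the sets $S$.
Below they are sorted by size, with O for $\Old$ and N for $\New$.
The rows agree entry by entry with those of the Hasse diagram in \citet[Appendix~B]{bgs}, which is also ordered by inclusion.
\begin{center}
\begin{tabular}{cc}
\toprule
Size & Sets\\
\midrule
6 & 12345O\qquad 12345N\\
5 & 2345O\qquad 12345\\
4 & 345O\qquad 2345\\
3 & 45O\qquad 345\qquad 245\qquad 12N\\
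2 & 5O\qquad 45\qquad 25\qquad 12\qquad 1N\\
1 & O\qquad 5\qquad 2\qquad 1\qquad N\\
0 & $\emptyset$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for the DAPA Model}
\label{app:dapa}

Put $\Delta_n=E_{n+1}-E_n=\dout_{n+1}$.
Given $\F_n$, this is a sum of independent Bernoulli variables, with mean $\mu_n$ and variance at most $\mu_n$.
The value of $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:avg} \textit{(Growth of the average degree)}}

\subsubsection{In expectation}
\label{app:mean}

By \eqref{eq:mu}, $(n+1+\kappa)\mu_{n+1}-(n+\kappa)\mu_n=\alpha+\theta\Delta_n$.
With $h_n=1/(n+1+\kappa)\in(0,1)$, this reads
\begin{equation}
\label{eq:rec}
\mu_{n+1}-\mu_n=h_n(\alpha+\rho\mu_n)+\xi_n,\qquad
\xi_n=\theta h_n(\Delta_n-\mu_n),\qquad \E[\xi_n\mid\F_n]=0 .
\end{equation}
Take expectations.
If $\rho=0$, summing gives $\E\mu_n=\alpha\log n+C+o(1)$.
Otherwise,
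\[
\alpha+\rho\,\E\mu_n=(\alpha+\rho\mu_1)P_n,\qquad P_n=\prod_{k<n}(1+\rho h_k).
\]
Since $\log(1+\rho h_k)=\rho/k+O(k^{-2})$, we have $P_n\sim Cn^\rho$ with $C>0$.
Hence $\E\mu_n\to\alpha/(1-\theta)$ if $\rho<0$, and $\E\mu_n\sim Cn^\rho$ with $C>0$ if $\rho>0$.
All three claims follow from the identity
\begin{equation}
\label{eq:back}
\frac{2E_n}{n}=\frac2\theta\Big(\big(1+\tfrac\kappa n\big)\mu_n-\alpha\Big).
\end{equation}

\subsubsection{Almost surely}

By \eqref{eq:back}, it suffices to prove the same three asymptotics for $\mu_n$ itself.
Recall that a series of martingale differences with summable variances converges almost surely.
As $\E[\xi_n^2\mid\F_n]\le\theta^2h_n^2\mu_n$, the estimates above show that this applies to $\sum\xi_n$.
Summing \eqref{eq:rec} then settles $\rho=0$.

For $\rho\ne0$, put $Y_n=\alpha+\rho\mu_n$, so that $Y_{n+1}=(1+\rho h_n)Y_n+\rho\xi_n$.
If $\rho<0$, then $P_n$ decreases to $0$, and Kronecker's lemma gives
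\begin{equation}
\label{eq:kron}
Y_n=P_nY_1+\rho\sum_{k<n}\frac{P_n}{P_{k+1}}\,\xi_k\longrightarrow0 .
\end{equation}
If $\rho>0$, then every $Y_n$ is positive, and
\[
\frac{Y_n}{P_n}=Y_1\prod_{k<n}(1+\eta_k),\qquad
\eta_k=\frac{\rho\,\xi_k}{(1+\rho h_k)Y_k}>-1 .
\]
The $\eta_k$ are martingale differences, and $Y_k^2\ge\alpha\rho\mu_k$ gives $\E\eta_k^2\le Ch_k^2$.
Thus $\sum\eta_k$ and $\sum\eta_k^2$ converge almost surely, and so does $\sum\log(1+\eta_k)$.
Therefore $Y_n/P_n$ has a finite positive limit. \qed

\subsection{Proof of Theorem~\ref{thm:tail} \textit{(Tails of the degree distribution)}}

At step $n$, a weight $w=w_i(n)$ increases by $\tin$ with probability $w/(n+\kappa)$.
In conditional mean, this multiplies $w$ by $1+x$ and $w(w+\tin)$ by $1+2x\le(1+x)^2$, where $x=\tin/(n+\kappa)$.
Iterating, as one does for the moments of a P\'olya urn, gives
\begin{equation}
\label{eq:mom}
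\E[w_i(n)\mid\F_i]=Q_{i,n}\,w_i(i),\qquad
\Var(w_i(n)\mid\F_i)\le\tin Q_{i,n}^2\,w_i(i),
\end{equation}
where $Q_{i,n}=\prod_{k=i}^{n-1}\big(1+\tin/(k+\kappa)\big)$.
Note that $Q_{i,n}=Q_{1,n}/Q_{1,i}$, and that $Q_{1,n}\sim Cn^{\tin}$ with $C>0$.

\subsubsection{Bounded average degree: $\theta<1$}

\paragraph{The out-degrees.}
The $\xi_k$ are orthogonal, so \eqref{eq:kron} shows that $\mu_n$ is bounded in $L^2$.
The same then holds for $\Delta_n$ and for $w_i(i)$.
By \eqref{eq:mom} and $\tin<1$,
\[
\E\sum_{i\le n}\Big(\frac{w_i(n)}{n+\kappa}\Big)^2\le\frac{C}{n^2}\sum_{i\le n}\Big(\frac ni\Big)^{2\tin}\longrightarrow0 .
\]
A sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean \citep{lecam}.
Applying this given $\F_n$, we get $\Prob(\Delta_n=k)\to\pi_k$, where $\pi$ is the Poisson law with mean $\lim\mu_n=\alpha/(1-\theta)$.

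\paragraph{The in-degrees.}
Fix $k$, and put $W_\ell=\alpha+\tout k+\tin\ell$.
Let $N_n(\ell)$ be the expected number of nodes with out-degree $k$ and in-degree $\ell$ at time $n$.
Then
\[
N_{n+1}(\ell)=\Big(1-\frac{W_\ell}{n+\kappa}\Big)N_n(\ell)+b_n,\qquad
b_n=\begin{cases}\Prob(\Delta_n=k),&\ell=0,\\ W_{\ell-1}N_n(\ell-1)/(n+\kappa),&\ell\ge1.\end{cases}
\]
If $b_n\to b$, then $N_n(\ell)/n\to b/(1+W_\ell)$; this is a standard step \citep{chunglu}.
Indeed, the error $\epsilon_n=N_n(\ell)-(n+\kappa)b/(1+W_\ell)$ obeys the same recursion with $b_n-b$ in place of $b_n$, so $|\epsilon_{n+1}|\le|\epsilon_n|+o(1)$.
By induction on $\ell$, we obtain $N_n(\ell)/n\to\pi_kq_k(\ell)$, where
\begin{equation}
\label{eq:q}
q_k(\ell)=\frac1{1+W_\ell}\prod_{j<\ell}\frac{W_j}{1+W_j}
=s\,\frac{\Gamma(r_k+s)}{\Gamma(r_k)}\,\frac{\Gamma(r_k+\ell)}{\Gamma(r_k+\ell+s+1)},
\end{equation}
with $s=1/\tin$ and $r_k=s(\alpha+\tout k)$.
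The first expression telescopes, and its product tends to $0$, so $\sum_\ell q_k(\ell)=1$.
The limiting law of $D_n$ is therefore $p(d)=\sum_{k\le d}\pi_kq_k(d-k)$.

\paragraph{The tail.}
For fixed $t>0$, the ratio $\Gamma(x+t)/(x^t\Gamma(x))$ tends to $1$ as $x\to\infty$, and is bounded away from $0$ and $\infty$ on $x\ge r_0$.
Hence $q_k(\ell)\le C(k+1)^s(\ell+1)^{-s-1}$.
As $k+\ell\le(k+1)(\ell+1)$, we get $d^{s+1}q_k(d-k)\le C(k+1)^{2s+1}$, which is summable against $\pi$.
Dominated convergence gives
\[
d^{s+1}p(d)\longrightarrow s\sum_{k\ge0}\pi_k\frac{\Gamma(r_k+s)}{\Gamma(r_k)}\in(0,\infty),
\]
which proves (a).

When $\tout=0$, the weights do not involve $k$.
We may then count nodes by in-degree alone, with $b_n=1$ for $\ell=0$, and no Poisson limit is needed.
So even at $(\tin,\tout)=(1,0)$ the in-degree has the limiting law $q_0$, and there $q_0(\ell)\sim\alpha\ell^{-2}$.

\subsubsection{Growing average degree: $\theta\ge1$}

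The hypotheses of (b) imply $\tin>0$.
Fix $u\in(0,1)$, and let $i=\lceil un\rceil$.
By the proof of Theorem~\ref{thm:avg}, almost surely $\mu_n\to\infty$ and $\mu_{i-1}/\mu_n\to u^\rho$.
Chebyshev's inequality given $\F_{i-1}$ shows that $\dout_i/\mu_{i-1}\to1$ in probability.
In particular, $w_i(i)=\alpha+\tout\dout_i\to\infty$ in probability.
Chebyshev's inequality given $\F_i$, together with \eqref{eq:mom}, then shows that $w_i(n)/w_i(i)\to u^{-\tin}$ in probability.

The degree of node $i$ is $\dout_i+\big(w_i(n)-w_i(i)\big)/\tin$.
Divided by $\mu_n$, it therefore converges in probability to
\[
g(u)=u^\rho+Au^\rho\big(u^{-\tin}-1\big)=Au^{-\tau}+(1-A)u^\rho,
\qquad A=\frac{\tout}{\tin},\quad\tau=1-\tout .
\]
A uniform node is $\lceil Un\rceil$, with $U$ uniform on $(0,1)$ and independent of the network.
Integrating over $u$ shows that $D_n/\mu_n$ converges in law to $g(U)$.

The function $g$ is bounded on every interval $[\epsilon,1]$.
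As $u\to0$, we have $g(u)\sim Au^{-\tau}$ and $g'(u)\sim-\tau Au^{-\tau-1}$.
Each large $x$ thus has a unique preimage $u\sim(A/x)^{1/\tau}$, and the density of $g(U)$ at $x$ is
\[
\frac1{|g'(u)|}\sim\frac{A^{1/\tau}}{\tau}\,x^{-1-1/\tau}.
\]
Since $1+1/\tau=(2-\tout)/(1-\tout)$, this proves (b). \qed

\end{document}
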